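\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{main}{Theorem}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\C}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\title{The Base 2 Is Optimal for Scheduling One Machine\\
and for Bin Packing under the Set Cover Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic programming over subsets schedules $n$ jobs with release and delivery times on one machine in time $O^*(2^n)$, and packs $n$ items into bins within the same bound. We show that, under the Set Cover Conjecture, neither problem can be solved in time $O^*(2^{(1-\eps)n})$ for any $\eps>0$. The same holds for minimizing total weighted tardiness on one machine. This gives a conditional negative answer to the open question of whether the base 2 can be improved for Bin Packing. It also settles, under the same conjecture, the cost of enumerating the $\nu$ emerging jobs of a scheduling instance: the factor $2^\nu$ suffices, and no choice of a variable parameter $\nu\le n$ allows a smaller base.

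For instances with polynomially bounded numbers in which boundedly many items fit into a bin (or boundedly many jobs fit between fixed jobs), with bounds depending on $\eps$, we prove that the lower bound is \emph{equivalent} to the conjecture. As a side result, we obtain an unconditional sparsification theorem for Set Cover with sets of bounded size: for any $\delta>0$, an instance with $N$ elements reduces to $2^{\delta N}$ instances in which every element lies in a bounded number of sets.
\end{abstract}

\section{Introduction}

Many sequencing and packing problems ask for a best order of $n$ objects. Their $n!$ orders need not be examined one by one, since it is often enough to remember which objects have already been placed. This yields algorithms with runtime $O^*(2^n)$, where $O^*(\cdot)$ hides a polynomial in the input length. Such algorithms go back to Held and Karp \cite{HK}, and for several basic problems their base has not been improved since.

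One response is to confine the exponential work to a part of the instance. In the variable parameter analysis of Vakhania \cite{V}, an algorithm selects $\nu(I)$ \emph{emerging} objects of an instance $I$, arranges the other objects in polynomial time, and enumerates only over the emerging ones. For scheduling one machine with release and delivery times, the runtime bound in \cite{V} has the factor $\nu(I)!$, and the \emph{robustness factor} $\nu(I)/n$ is reported to be small on random instances. That paper leaves open, as a question for fine-grained complexity, how one could prove that the remaining enumeration is unavoidable.

We answer the worst-case form of this question under the Set Cover Conjecture. The right factor is $2^{\nu}$. The upper bound is routine, and the work is in the lower bound. It already holds when a constant number of urgent jobs cut the time axis into intervals that the emerging jobs have to fill. It is therefore also a lower bound for Bin Packing.

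\subsection{Earlier work relevant to the $2^n$ barrier}

An instance of \emph{$k$-Set Cover} consists of a set $U$ of $N$ elements, a family $\F$ of subsets of $U$ of size at most $k$, and an integer $t$. The question is whether $U$ is the union of at most $t$ members of $\F$. Cygan et al.\ \cite{SCC} proposed the following hypothesis.

\medskip
\noindent\textbf{Set Cover Conjecture (SCC).} \emph{For every $\eps>0$ there is a $k$ such that $k$-Set Cover cannot be solved in time $O(2^{(1-\eps)N})$.}
\medskip

They derived from it tight bounds for Steiner Tree and Connected Vertex Cover, and for Subset Sum in terms of the bit length of the target. The conjecture is not known to follow from the Strong Exponential Time Hypothesis. Bj\"orklund and Kaski \cite{BK} and Pratt \cite{Pratt} showed that it is incompatible with Strassen's asymptotic rank conjecture. Our reductions do not depend on which of these conjectures, if either, is true. They are deterministic, so the results hold both when all algorithms are deterministic and when all may be randomized with bounded error.

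Tight reductions from satisfiability usually start with the sparsification lemma of Impagliazzo, Paturi and Zane \cite{IPZ}, which makes the number of clauses linear in the number of variables. We need an analogue for Set Cover, and we are not aware of an earlier one. Our proof uses the idea of fingerprints and containers, due to Kleitman and Winston \cite{KW}. Zamir \cite{Z} applied containers to the design of exponential algorithms.

\subsection{Scheduling problem}

In problem $1|r_j,q_j|C_{\max}$, each of $n$ jobs has an integer release time $r_j\ge0$, processing time $p_j\ge1$ and delivery time $q_j\ge0$. A schedule gives job $j$ a starting time $t_j\ge r_j$ so that the intervals $[t_j,t_j+p_j)$ are disjoint. We minimize the \emph{makespan} $\max_j(t_j+p_j+q_j)$. This is equivalent to minimizing the maximum lateness, problem $1|r_j|L_{\max}$. The decision version asks for makespan at most $L$, that is, for a schedule meeting the deadlines $d_j=L-q_j$.

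We call a job $e$ \emph{emerging} if some job $j$ has $r_e<r_j$ and $q_e<q_j$. In \cite{V} the emerging jobs are instead selected by a procedure that inspects heuristic schedules. Our lower bound applies to every way of selecting them.

In \emph{Bin Packing} we are given $n$ items with positive integer sizes and $m$ bins of capacity $Q$, and we ask whether the items fit into the bins. This is also the decision version of $P||C_{\max}$. In problem $1||\sum w_jT_j$, all jobs are released at time 0, and job $j$ has a weight $w_j$ and a due date $d_j$. We minimize $\sum_j w_j\max\{0,t_j+p_j-d_j\}$.

\subsection{Earlier results related to these problems}

Problem $1|r_j,q_j|C_{\max}$ is strongly NP-hard \cite{GJ}. It has effective branch and bound algorithms, such as that of Carlier \cite{Car}, and polynomial time approximation schemes, first given by Hall and Shmoys \cite{HS}. Mallem, Hanen and Munier-Kordon \cite{MHM} showed that it is fixed-parameter tractable in the largest number of time windows that strictly contain a single window.

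All three problems above can be solved in time $O^*(2^n)$. For another single-machine problem, total completion time with precedence constraints, Cygan et al.\ \cite{CPPW} obtained a base below 2. For Bin Packing, smaller bases are known at two extremes. Nederlof, Pawlewicz, Swennenhuis and W\k{e}grzycki \cite{NPSW} gave a randomized $O^*(2^{(1-\eps_m)n})$ algorithm for every fixed number $m$ of bins. Nederlof \cite{Ned} gave a randomized algorithm that finds set covers of size $\sigma N$ in time $O^*(2^{(1-\Omega(\sigma^4))N})$, which applies when boundedly many items fit into a bin. In both cases the saving tends to zero as the bound grows. Whether one saving $\eps>0$ is possible for all instances is a well-known open question, see \cite{NPSW}. For recent exponential algorithms on parallel machines we refer to Dhar et al.\ \cite{Dhar}.

As to lower bounds, the Exponential Time Hypothesis excludes runtime $2^{o(n)}$, see Jansen, Land and Land \cite{JLL}. Jansen et al.\ \cite{JKMS} and Bringmann, D\"urr and W\k{e}grzycki \cite{BDW} gave conditional lower bounds on the exponent of the capacity in pseudo-polynomial algorithms. These bounds do not determine the base of the exponential in $n$.

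\subsection{Our contributions}

\begin{main}[Lower Bound]\label{t:lower}
Assume SCC and let $\eps>0$. None of the problems $1|r_j,q_j|C_{\max}$, Bin Packing and $1||\sum w_jT_j$ can be solved in time $O^*(2^{(1-\eps)n})$. For each of the first two problems there is a constant $m$, depending on $\eps$, such that this remains true with at most $m$ jobs having a non-zero release or delivery time, or with $m$ bins, respectively.
\end{main}

The instances with a constant number of bins use large numbers. At the other extreme small numbers suffice, and there we also have a converse.

A Bin Packing instance is \emph{$K$-bounded} if $Q\le n^K$ and every item has size at least $Q/K$. In a decision instance of $1|r_j,q_j|C_{\max}$, a job is \emph{fixed} if $r_j+p_j+q_j=L$, so that it must occupy $[r_j,r_j+p_j)$. The maximal subintervals of $[0,L)$ not occupied by fixed jobs are \emph{free}. The instance is \emph{$K$-bounded} if $L\le n^K$ and no free interval is longer than $K$ times the processing time of a shortest non-fixed job.

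\begin{main}[Equivalence]\label{t:equiv}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] SCC holds.
\item[(b)] For every $\eps>0$ there is a $K$ such that $K$-bounded instances of Bin Packing cannot be decided in time $O^*(2^{(1-\eps)n})$.
\item[(c)] For every $\eps>0$ there is a $K$ such that $K$-bounded instances of $1|r_j,q_j|C_{\max}$ cannot be decided in time $O^*(2^{(1-\eps)n})$.
\end{enumerate}
\end{main}

For randomized algorithms, the constants $m$ and $K$ must depend on $\eps$, by \cite{NPSW} and \cite{Ned}. The next two theorems are unconditional. The \emph{frequency} of a family of sets is the largest number of its members that contain a common element.

\begin{main}[Sparsification]\label{t:sparse}
For every $k\ge1$ and $\delta>0$ there is a constant $D$ with the following property. Given a family $\F$ of non-empty subsets, of size at most $k$, of an $N$-element set $U$, we can list in time $2^{\delta N}N^{O(1)}$ at most $2^{\delta N}$ subfamilies of $\F$, each of frequency at most $D$. If $U$ can be partitioned into members of $\F$, then some listed subfamily contains such a partition with the minimum number of members.
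\end{main}

\begin{main}[Exact Algorithm]\label{t:upper}
Given any set $E$ of $\nu$ jobs of an instance of $1|r_j,q_j|C_{\max}$ and any order of the other jobs, a best schedule respecting that order can be found in time $O^*(2^\nu)$. An instance with $\nu$ emerging jobs can be solved optimally in time $O^*(2^\nu)$.
\end{main}

Section 2 relates the three problems, and Section 3 gives the exact algorithm. Section 4 contains the sparsification and the main reduction. Section 5 derives Theorems \ref{t:lower} and \ref{t:equiv}, and Section 6 concludes.

\section{Preliminaries}

Logarithms are to base 2. A Bin Packing instance is \emph{tight} if its items have total size $mQ$. In a packing of a tight instance every bin is exactly full. The next lemma uses the separator jobs of the classical NP-hardness proofs \cite{GJ,LRB}.

\begin{lemma}\label{l:embed}
A tight Bin Packing instance with $n\ge m\ge2$ can be transformed in polynomial time into equivalent decision instances of $1|r_j,q_j|C_{\max}$ and of $1||\sum w_jT_j$, each with $n+m-1$ jobs. In the first instance only $m-1$ jobs have a non-zero release or delivery time. It is $(K+2)$-bounded if the Bin Packing instance is $K$-bounded.
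\end{lemma}

\begin{proof}
Let the item sizes be $s_1,\dots,s_n$. For the first problem, put $L=m(Q+1)-1$. Item $j$ becomes a job with $p_j=s_j$ and $r_j=q_j=0$. For $i=1,\dots,m-1$, add a fixed job of length 1 with release time $i(Q+1)-1$ and delivery time $L-i(Q+1)$. There are $m$ free intervals, each of length $Q$, which gives the equivalence. Since $L\le 2nQ\le n^2Q$, the last claim follows.

For the second problem, item $j$ becomes a job with $p_j=w_j=s_j$ and $d_j=0$. Separator $i=1,\dots,m-1$ has length 1, weight 2 and due date $i(Q+1)$. We may assume that the machine is never idle. As the separators have equal lengths and weights, we may also assume that they appear in the order of their due dates. Let $x_i$ be the total size of the items before separator $i$, and let $\Phi=\sum_{j\le j'}s_js_{j'}$. The cost is
\[
\Phi+\sum_{i=1}^{m-1}\bigl(mQ-x_i+2\max\{0,x_i-iQ\}\bigr)
=\Phi+\binom m2Q+\sum_{i=1}^{m-1}|x_i-iQ| .
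\]
The last sum can be made zero if and only if the items can be packed.
\end{proof}

\section{Implicit enumeration algorithm}

This section combines an interchange argument, of the kind used by Erschler et al.\ \cite{EFMR}, with the recursion of \cite{HK}. Number the non-emerging jobs by non-decreasing release time, breaking ties by non-increasing delivery time. Their delivery times are then non-increasing, since none of them is emerging.

\begin{lemma}\label{l:order}
Some optimal schedule processes the non-emerging jobs in this order.
\end{lemma}

\begin{proof}
Let $L$ be the optimal makespan and $d_j=L-q_j$. Take an optimal schedule with the fewest inverted pairs of non-emerging jobs. If it has an inverted pair, then it has non-emerging jobs $i<j$ such that $j$ precedes $i$ and only emerging jobs lie between them. Let $j$ start at time $s$ and $i$ end at time $f$. Then $r_i\le r_j\le s$ and $f\le d_i\le d_j$.

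Since $i$ is not emerging, every job $x$ between $j$ and $i$ has $r_x\le r_i\le s$ or $d_x\ge d_i\ge f$. Process the jobs with $r_x\le s$ consecutively from time $s$, and the others consecutively up to time $f$, keeping the order within each group. The first group moves only to the left and the second only to the right, so all release times and deadlines are met. Place $i$ and then $j$ between the two groups. This removes one inversion and creates none, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Fix a threshold $L$. For $S\subseteq E$ and $0\le i\le n-\nu$, let $c(S,i)$ be the earliest time by which the jobs of $S$ and the first $i$ ordered jobs can be processed, respecting the order and the deadlines. Put $c(S,i)=\infty$ if this is impossible. We have $c(\emptyset,0)=0$.

In any other state, the last job $j$ is a member of $S$ or the $i$th ordered job. If $c'$ is the value of the state without $j$, this choice gives $\max\{c',r_j\}+p_j$, and it is allowed if this is at most $L-q_j$. The value $c(S,i)$ is the minimum over the allowed choices. All values are computed with $O(2^\nu(\nu+1)n)$ operations, and binary search on $L$ gives the first claim. The second follows from Lemma \ref{l:order}.
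\end{proof}

\section{Reduction from Set Cover}

\subsection{The reduction in aggregated terms}

Every element of $U$ will become an item. To preserve the base 2, we can afford only $\delta N$ further items and $2^{\delta N}$ guesses. In particular, we cannot spend an item on each set of $\F$.

Stage 0 makes the frequency of $\F$ bounded. Stage 1 distributes the sets among the bins, so that the sets of one bin are disjoint. It then writes linear equations that force the elements in a bin to form a union of sets of that bin. An element contributes the same numbers to these equations wherever it is placed. So it carries information about all its sets into every bin, and the unwanted part has to be cancelled by auxiliary objects that we call \emph{tokens}. Stage 2 turns the equations into item sizes.

Two observations keep the tokens cheap. First, one token cancels a long block of digits, so there are few tokens. Second, all bins use the same kinds of tokens. We therefore guess only \emph{how many} tokens of each kind are needed, and leave it to the packing to bring them to the right bins.

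\subsection{Stage 0: Construction of families with bounded frequency}

Let $\F=\{B_1,\dots,B_M\}$ be as in Theorem \ref{t:sparse}, so $M\le (N+1)^k$. Give $B_i$ the weight $2^M+2^{i-1}$. Distinct subfamilies have distinct total weights, and a subfamily with fewer members is lighter. A \emph{matching} is a subfamily of pairwise disjoint sets. A matching is \emph{canonical} if it is the lightest matching with its union.

\begin{lemma}\label{l:canon}
Every subfamily of a canonical matching is canonical.
\end{lemma}

\begin{proof}
Let $\tau\subseteq\sigma$, where $\sigma$ is a matching. If $\tau'$ is a lighter matching with the same union as $\tau$, then $(\sigma\setminus\tau)\cup\tau'$ is a lighter matching with the same union as $\sigma$.
\end{proof}

A canonical matching is determined by its union. Hence there are few small canonical matchings, however many sets $\F$ has. We use them to decide which sets to keep.

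\begin{proof}[Proof of Theorem \ref{t:sparse}]
Choose a rational $\alpha\in(0,1/2]$ with $H(\alpha)\le\delta/2$, where $H$ is the binary entropy function. Put
\[
D=2^{\lceil 2k/\alpha\rceil},\qquad s=\lfloor \alpha N/k\rfloor .
\]
If $N<2k/\alpha$, then $|\F|\le 2^N\le D$ and we list $\F$ itself. Otherwise $s>\alpha N/(2k)$.

Let $\C$ be the collection of canonical matchings with at most $s$ members. Their unions are distinct and have size at most $\alpha N$. Hence $|\C|\le 2^{H(\alpha)N}\le 2^{\delta N/2}$. We compute $\C$ by treating the sets $X\subseteq U$ with $|X|\le\alpha N$ in order of size. For $X\ne\emptyset$, the canonical matching with union $X$, if any, is the lightest one obtained by adding a set $B\in\F$, $B\subseteq X$, to the canonical matching with union $X\setminus B$.

For $\tau\subseteq\F$, let $e(\tau)$ be the number of members of $\C$ that contain $\tau$. For each $\tau\in\C$ we have $e(\tau)\ge1$, and we list the family
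\[
\F(\tau)=\bigl\{B\in\F:\ e(\tau\cup\{B\})\ge e(\tau)/D\bigr\}.
\]
Computing all these families takes time $|\C|^2N^{O(1)}\le2^{\delta N}N^{O(1)}$.

\emph{Frequency.} Fix $u\in U$. A matching has at most one member containing $u$, so
\[
\sum_{B\ni u}e(\tau\cup\{B\})\le e(\tau).
\]
Thus at most $D$ members of $\F(\tau)$ contain $u$.

\emph{A minimum partition is kept.} Let $\sigma$ be the canonical matching with union $U$. It is a partition with the minimum number of members. Choose an inclusion-maximal $\tau\subseteq\sigma$ subject to
\[
|\tau|\le s\qquad\text{and}\qquad e(\tau)\le 2^N D^{-|\tau|}.
\]
The empty family satisfies these conditions, so $\tau$ exists. By Lemma \ref{l:canon}, $\tau\in\C$, and so $e(\tau)\ge1$. Therefore $|\tau|\le N/\log D\le\alpha N/(2k)<s$.

Suppose some $B\in\sigma$ is not in $\F(\tau)$. Then $e(\tau\cup\{B\})<e(\tau)/D$. It follows that $B\notin\tau$ and that $\tau\cup\{B\}$ satisfies both conditions, contrary to maximality. Hence $\sigma\subseteq\F(\tau)$.
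\end{proof}

\subsection{Stage 1: Expressing a partition by linear equations}

From now on $\F$ is a family of non-empty sets of size at most $k$ and of frequency at most $D$, so $|\F|\le DN$. We ask whether $U$ has a partition into at most $t$ members of $\F$. Fix $\delta\in(0,1)$ and define the constants
\[
\Lambda=4k^2D^3,\qquad \lambda=\lceil 2\Lambda/\delta\rceil,\qquad \ell=6D+4 .
\]
The number of bins is any integer $m$ with
\[
c\le m\le N/c ,
\]
where $c\ge\max\{2kD,\lambda\}$ is a constant chosen in Section \ref{s:sound}. Note that $N\ge c^2$. In the rest of this section, constants hidden by $O(\cdot)$ depend only on $k$, $D$ and $\delta$, and not on $c$ or $m$. Put
\[
\mu=\Bigl\lceil \frac{2DN}{m}\Bigr\rceil\le\frac{3DN}{m},\qquad
G=\Bigl\lceil\frac{3k^2D^3N}{m\lambda}\Bigr\rceil\le\frac{\Lambda N}{m\lambda},\qquad
h=\lceil N^{1/3}\rceil .
\]

\begin{lemma}\label{l:address}
In polynomial time we can partition $\F$ into possibly empty matchings $\F_1,\dots,\F_m$, each with at most $\mu$ members, and assign an \emph{address} $a(B)\in\{0,\dots,G\lambda-1\}$ to each $B\in\F$, so that the following holds. Let $U_b$ be the union of $\F_b$, and let $\N_b\supseteq\F_b$ consist of all sets of $\F$ that meet $U_b$. Then $a$ is injective on every $\N_b$.
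\end{lemma}

\begin{proof}
Place the sets into $m$ classes one at a time. When $B$ is placed, fewer than $kD\le m/2$ classes contain a set that meets $B$. Fewer than $DN/\mu\le m/2$ classes already have $\mu$ members. So some class can receive $B$.

We have $|U_b|\le k\mu$ and $|\N_b|\le kD\mu$. An element lies in at most $D$ of the sets $U_b$, so a set $B$ lies in at most $kD$ of the families $\N_b$. Hence the address of $B$ has to differ from those of fewer than $k^2D^2\mu\le G\lambda$ other sets, and the addresses can be assigned greedily.
\end{proof}

\paragraph{Element polynomials.}
Only elements of $U_b$ should enter bin $b$. We express this by a squared polynomial, as in the classical proof that cyclic polytopes are neighborly \cite{Gale}. For $u\in U$ let
\[
f_u(\zeta)=\prod_{b:\,u\in U_b}(\zeta+b)^2=\sum_{j=0}^{2D}f_{uj}\,\zeta^j .
\]
For $1\le b\le m$, the value $f_u(-b)$ is non-negative, and it is zero exactly when $u\in U_b$. Thus, for $X\subseteq U$,
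\begin{equation}\label{e:list}
X\subseteq U_b\quad\Longleftrightarrow\quad \sum_{j=0}^{2D}(-1)^j\,b^j\sum_{u\in X}f_{uj}=0 .
\end{equation}
The coefficients $f_{uj}$ are non-negative integers not exceeding $f_u(1)\le(m+1)^{2D}\le N^{2D}$. So the numbers $\sum_{u\in X}f_{uj}$ and $b^j$ are at most $N^{2D+1}<h^\ell$, and can be written with $\ell$ digits in base $h$.

\paragraph{Tokens.}
A token has a \emph{slot}, a \emph{label} and a \emph{cost}. There are two kinds.

\begin{itemize}
\item \emph{Product tokens} evaluate \eqref{e:list} digit by digit. There is a slot $(j,i,i')$ for all $0\le j\le2D$ and $0\le i,i'<\ell$. The label of a product token $o$ is a pair $\xi(o),\eta(o)\in\{0,\dots,h-1\}$. Its cost is 0.

\item \emph{Pattern tokens} check that sets are taken whole. Split the addresses into $G$ blocks of $\lambda$ consecutive addresses. Each block is a slot. A label assigns to every address $x$ of the block two digits $y_x,z_x\in\{0,\dots,k\}$, subject to the rule
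\begin{equation}\label{e:rule}
z_x>0\quad\Longrightarrow\quad y_x\in\{0,z_x\}.
\end{equation}
The cost is the number of addresses $x$ of the block with $y_x=z_x>0$. For such a token $o$, put $y(o)=\sum_x y_x(k+1)^x$ and $z(o)=\sum_x z_x(k+1)^x$, where $x$ ranges over its block.
\end{itemize}

There are $R=G+(2D+1)\ell^2=O(N/m)$ slots. Number them $0,\dots,R-1$, and let $\mathrm{sl}(o)$ be the number of the slot of token $o$. Different tokens may have the same slot and label.

\paragraph{The equations of a bin.}
Let $X\subseteq U$ and let $Y$ be a set of tokens. Write $Y_{\rm pat}$ for the pattern tokens in $Y$, and $Y_{jii'}$ for the tokens of $Y$ with slot $(j,i,i')$. We say that $(X,Y)$ \emph{fits bin $b$} if
\begin{gather}
|Y|=R,\qquad \sum_{o\in Y}2^{\mathrm{sl}(o)}=2^R-1, \label{e1}\\
\sum_{u\in X}f_{uj}-\sum_{i}\sum_{o\in Y_{jii'}}\xi(o)h^i=0\qquad\text{for all } j,i', \label{e2}\\
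\sum_{i'}\sum_{o\in Y_{jii'}}\eta(o)h^{i'}=b^j\qquad\text{for all } j,i, \label{e3}\\
\sum_{j,i,i'}\ \sum_{o\in Y_{jii'}}(-1)^j\xi(o)\eta(o)h^{i+i'}=0, \label{e4}\\
\sum_{u\in X}\ \sum_{B\in\F:\,u\in B}(k+1)^{a(B)}-\sum_{o\in Y_{\rm pat}}y(o)=0, \label{e5}\\
\sum_{o\in Y_{\rm pat}}z(o)=\sum_{B\in\F_b}|B|\,(k+1)^{a(B)}. \label{e6}
\end{gather}
Every left-hand side is a sum, over the members of $X\cup Y$, of integers that depend only on the member and not on $b$. Every right-hand side depends only on $b$.

\begin{lemma}\label{l:bin}
(i) If $(X,Y)$ fits bin $b$, then $X$ is a union of members of $\F_b$, and the number of these members equals the total cost of $Y$.

(ii) If $X$ is a union of members of $\F_b$, then there is a set $Y$ with exactly one token per slot such that $(X,Y)$ fits bin $b$.
\end{lemma}

\begin{proof}
(i) By \eqref{e1}, the number $2^R-1$ is a sum of $R$ powers of two. If two of them were equal, repeated merging of equal powers would write $2^R-1$ as a sum of fewer than $R$ distinct powers of two, which is impossible. So $Y$ has exactly one token per slot.

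Expansions in base $h$ are unique. Hence, by \eqref{e2} and \eqref{e3}, the token $o$ with slot $(j,i,i')$ has $\xi(o)$ equal to digit $i$ of $\sum_{u\in X}f_{uj}$, and $\eta(o)$ equal to digit $i'$ of $b^j$. The left-hand side of \eqref{e4} is therefore the sum in \eqref{e:list}, and we obtain $X\subseteq U_b$.

Every set that meets $X$ now belongs to $\N_b$. So the first term of \eqref{e5} equals
\begin{equation}\label{e:digits}
\sum_{B\in\N_b}|X\cap B|\,(k+1)^{a(B)} .
\end{equation}
By Lemma \ref{l:address} the exponents are distinct, and $|X\cap B|\le k$. Thus \eqref{e:digits} is an expansion in base $k+1$, and so is the right-hand side of \eqref{e6}. The pattern tokens of $Y$ specify one pair $y_x,z_x$ for every address $x$. Comparing digits in \eqref{e5} and \eqref{e6} gives
\[
y_{a(B)}=|X\cap B|,\qquad z_{a(B)}=|B|>0\qquad\text{for } B\in\F_b,
\]
and $z_x=0$ at all other addresses. By \eqref{e:rule}, every $B\in\F_b$ is either contained in $X$ or disjoint from it. The cost of $Y$ counts the sets of the first kind. Since $X\subseteq U_b$, their union is $X$.

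(ii) Label the product tokens with the digits described in part (i). Let $y_x$ and $z_x$ be the digits of \eqref{e:digits} and of the right-hand side of \eqref{e6}, respectively. As $\F_b$ is a matching, $|X\cap B|\in\{0,|B|\}$ for each $B\in\F_b$, so rule \eqref{e:rule} holds. Equation \eqref{e4} follows from \eqref{e:list}, and the other equations hold by construction.
\end{proof}

{\small\noindent\textbf{Example.}
We illustrate the pattern tokens with $k=2$ and a single block of three addresses. Let $\F_b$ consist of $\{1,2\}$ and $\{3,4\}$, with addresses 0 and 1. Let the only other member of $\N_b$ be $\{2,3\}$, with address 2. Elements $1,2,3,4$ contribute $1,10,12,3$ to \eqref{e5}, and \eqref{e6} forces $z=(2,2,0)$. The set $X=\{1,2\}$ has sum 11, with ternary digits $y=(2,0,1)$. This is a valid label of cost 1, whose last digit cancels the contribution of the foreign set $\{2,3\}$. The set $X=\{2,3\}$ has sum 22, with digits $(1,1,2)$, which rule \eqref{e:rule} forbids.\par}

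\medskip

A \emph{stock} is a collection of $mR$ tokens, $m$ for each slot, of total cost at most $t$. It is specified by the number of tokens with each slot and label. Put $\bar n=k\mu+R=O(N/m)$. A \emph{configuration} is a stock together with numbers $n_1,\dots,n_m\in\{1,\dots,\bar n\}$. It is \emph{realizable} if $U$ can be split into $X_1,\dots,X_m$ and the stock into $Y_1,\dots,Y_m$ so that, for every $b$, the pair $(X_b,Y_b)$ fits bin $b$ and $|X_b|+|Y_b|=n_b$.

\begin{lemma}\label{l:config}
The set $U$ has a partition into at most $t$ members of $\F$ if and only if some configuration is realizable.
\end{lemma}

\begin{proof}
Given a realization, Lemma \ref{l:bin}(i) partitions every $X_b$ into members of $\F_b$. The total number of these members is the cost of the stock, which is at most $t$.

Conversely, given a partition, let $X_b$ be the union of its members that lie in $\F_b$, and take $Y_b$ from Lemma \ref{l:bin}(ii). By Lemma \ref{l:bin}(i), the sets $Y_b$ have total cost at most $t$, so together they form a stock. Finally, $n_b=|X_b|+R$ lies between 1 and $\bar n$.
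\end{proof}

\subsection{Stage 2: Forming the item sizes}

The passage from vectors to numbers, with one large item marking each bin, is standard; compare \cite{JKMS}.

\begin{lemma}\label{l:numbers}
Given a configuration, in polynomial time we can either conclude that it is not realizable, or construct a tight Bin Packing instance that is feasible if and only if the configuration is realizable. The instance has $m$ bins, $N+mR+m$ items, capacity $Q\le N^{O(1)}2^{O(N/m)}$, and item sizes at least $Q/(4\bar n+4)$.
\end{lemma}

\begin{proof}
The system \eqref{e1}--\eqref{e6} has $d=5+2(2D+1)\ell=O(1)$ equations. Call the elements and the tokens of the stock \emph{objects}. Their number is $n_0=N+mR=O(N)$. Let $v_o\in\mathbb Z^d$ list the contributions of object $o$ to the left-hand sides, and let $\theta_b\in\mathbb Z^d$ list the right-hand sides for bin $b$. All entries have absolute value at most
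\[
W=\max\{2^R,\ h^{2\ell},\ D(k+1)^{G\lambda}\}\le N^{O(1)}2^{O(N/m)} .
\]

Put $\rho=(n_0+1)W+1$ and $\phi(v)=\sum_{i=1}^d v_i\rho^{i-1}$. Suppose that all entries of $v\in\mathbb Z^d$ are smaller than $\rho$ in absolute value. Then $|\phi(v)|<\rho^d$. Moreover, $\phi(v)=0$ only if $v=0$, since otherwise the first non-zero entry would be divisible by $\rho$. These remarks apply to each $v_o$, to each $\theta_b$, and to $\sum_{o\in S}v_o-\theta_b$ for any set $S$ of objects.

Let $A=2\rho^d$. Give object $o$ the size $s_o=A+\phi(v_o)$, and put $g_b=n_bA+\phi(\theta_b)$. Then
\[
\sum_{o\in S}s_o-g_b=(|S|-n_b)A+\phi\Bigl(\sum_{o\in S}v_o-\theta_b\Bigr).
\]
Hence $S$ has total size $g_b$ if and only if $|S|=n_b$ and $S$ fits bin $b$. In particular, if $\sum_o s_o\ne\sum_b g_b$, the configuration is not realizable.

Otherwise, put $Q=2(\bar n+1)A$ and add, for every $b$, a \emph{marker} item of size $Q-g_b$. The instance is tight. As $0<g_b<Q/2$, every bin of a packing contains exactly one marker, and the objects packed with marker $b$ have total size $g_b$. So a packing gives a realization, and a realization gives a packing. All item sizes are at least $A/2=Q/(4\bar n+4)$. The bound on $Q$ follows from the bound on $W$ and from $d=O(1)$.
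\end{proof}

\subsection{Soundness and time complexity}\label{s:sound}

\begin{theorem}\label{t:red}
For every $k\ge1$ and $\delta\in(0,1)$ there is an integer $c\ge2$ with the following property. Given an instance of $k$-Set Cover with $N$ elements and an integer $m$ with $c\le m\le N/c$, we can list in time $2^{\delta N}N^{O(1)}$ at most $2^{\delta N}$ tight Bin Packing instances with $m$ bins such that:
\begin{enumerate}
\item[(i)] the given instance has a cover by at most $t$ sets if and only if some listed instance is feasible;
\item[(ii)] in each listed instance, the number $n$ of items satisfies $n\ge N$ and $n+m\le(1+\delta)N$;
\item[(iii)] in each listed instance, $Q\le N^c\,2^{cN/m}$ and all item sizes are at least $Qm/(cN)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replace the given family by the family of all non-empty subsets of its members. A cover by at most $t$ of the original sets exists if and only if $U$ has a partition into at most $t$ of the new sets. Apply Theorem \ref{t:sparse} with $\delta/2$. This fixes $D$ and gives at most $2^{\delta N/2}$ families. For each of them, enumerate all configurations and list the instances produced by Lemma \ref{l:numbers}. Claim (i) follows from Theorem \ref{t:sparse} and Lemmas \ref{l:config} and \ref{l:numbers}.

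We count the configurations of one family. A pattern slot has at most $(k+1)^{2\lambda}$ labels, and a product slot has $h^2$ labels. In a stock, each label of each slot occurs between 0 and $m$ times. So the logarithm of the number of candidates to be enumerated is at most
\[
G(k+1)^{2\lambda}\log(m+1)+(2D+1)\ell^2h^2\log(m+1)+m\log\bar n .
\]
Since $G=O(N/m)$ and $\bar n=O(N/m)$, this is
\[
N\cdot O\Bigl(\frac{\log m}{m}+\frac{\log N}{N^{1/3}}+\frac{\log(N/m)}{N/m}\Bigr).
\]
Each of $m$, $N$ and $N/m$ is at least $c$, and the hidden constant does not depend on $c$. For large enough $c$ the expression is therefore at most $\delta N/2$. This gives the bounds on the length of the list and on the runtime.

For (ii), we have $n\ge N$ and
\[
n+m=N+mG+\bigl((2D+1)\ell^2+2\bigr)m\le N+\frac{\Lambda N}{\lambda}+O(N/c).
\]
As $\Lambda/\lambda\le\delta/2$, this is at most $(1+\delta)N$ for large enough $c$. Claim (iii) follows from Lemma \ref{l:numbers} and $\bar n=O(N/m)$, again for large enough $c$.
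\end{proof}

\section{Lower bounds and the equivalence}

We may assume $\eps<1$. Both proofs use the following calculation. Fix $k$, put $\delta=\eps/4$, and take $c$ from Theorem \ref{t:red}. Instances of $k$-Set Cover with $N<c^2$ have constant size, so let $N\ge c^2$. The instances listed in Theorem \ref{t:red}, and their images under Lemma \ref{l:embed}, have at most $(1+\delta)N$ items or jobs and encoding length $N^{O(1)}$. If they can be decided in time $O^*(2^{(1-\eps)n})$, then $k$-Set Cover can be decided in time
\begin{equation}\label{e:time}
2^{\delta N}\,2^{(1-\eps)(1+\delta)N}N^{O(1)}\le 2^{(1-\eps/2)N}N^{O(1)}=O\bigl(2^{(1-\eps/3)N}\bigr).
\end{equation}
A randomized algorithm is repeated $O(N)$ times on each instance, and the majority answer is taken. The saving $\eps/3$ does not depend on $k$. Hence SCC fails if \eqref{e:time} is obtained for every $k$.

\begin{proof}[Proof of Theorem \ref{t:lower}]
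Suppose that Bin Packing with $m$ bins has an $O^*(2^{(1-\eps)n})$ algorithm for every fixed $m$. For each $k$, apply Theorem \ref{t:red} with $m=c$. This gives \eqref{e:time}, contrary to SCC. The claims for the two single-machine problems follow in the same way after applying Lemma \ref{l:embed}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:equiv}]
Suppose that (b) or (c) fails for some $\eps$. For each $k$, apply Theorem \ref{t:red} with $m=\lfloor N/c\rfloor$. Then $m\ge c$ and $N/m\le2c$. So $Q\le N^c2^{2c^2}$, and all item sizes are at least $Q/(2c^2)$. The listed instances are thus $K$-bounded for $K=2c^2+c$. By Lemma \ref{l:embed}, the corresponding scheduling instances are $(K+2)$-bounded. We obtain \eqref{e:time}, so (a) fails.

Conversely, suppose that (a) fails. Then there is an $\eps>0$ such that, for every $k$, the problem $k$-Set Cover is solvable in time $O(2^{(1-\eps)N})$. Fix $K$.

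In a $K$-bounded Bin Packing instance, at most $K$ items fit into a bin. List in polynomial time all sets of items that fit into a bin, and ask for a cover by at most $m$ of them. This is $K$-Set Cover with $n$ elements, so (b) fails.

For a $K$-bounded scheduling instance, answer no if two fixed jobs overlap. Otherwise, let the elements be the non-fixed jobs and the free intervals. There are at most $n+1$ elements. For every free interval $I$ and every set $S$ of non-fixed jobs that can be processed inside $I$ within their release times and deadlines, form the set $\{I\}\cup S$. Since $|S|\le K$, these sets can be listed in polynomial time. Let $t$ be the number of free intervals. A cover by at most $t$ sets uses every free interval exactly once, and gives a schedule once repeated jobs are dropped. Every schedule of makespan at most $L$ gives such a cover. This is $(K+1)$-Set Cover, so (c) fails.
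\end{proof}

We return to variable parameters.

\begin{cor}
Assume SCC and let $\eps>0$. Let $\nu(I)\le n$ be any parameter of the instances of $1|r_j,q_j|C_{\max}$. No exact algorithm runs in time $O^*(2^{(1-\eps)\nu(I)})$. If an exact algorithm runs in time $O^*(2^{\nu(I)})$, then there are instances with arbitrarily many jobs whose robustness factor $\nu(I)/n$ exceeds $1-\eps$.
\end{cor}

\begin{proof}
If either claim failed, the problem would be solvable in time $O^*(2^{(1-\eps)n})$, contrary to Theorem \ref{t:lower}.
\end{proof}

\section{Conclusion}

The enumeration of $\nu$ emerging jobs can be carried out over subsets instead of permutations. Under the Set Cover Conjecture, the resulting base 2 is optimal in the worst case. The same is true of the classical algorithms for Bin Packing and for total weighted tardiness. These bounds do not conflict with the small robustness factors observed on random instances in \cite{V}.

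The converse in Theorem \ref{t:equiv} covers only $K$-bounded instances. We do not know whether a failure of the conjecture would give a base below 2 for all instances of $1|r_j,q_j|C_{\max}$ or of Bin Packing. The constant $c$ in our reduction is very large, and the best base for a small number of bins, or of urgent jobs, remains open. Finally, Theorem \ref{t:sparse} allows any reduction from the conjecture to start from a family of bounded frequency, which may help with other sequencing and partitioning problems.

\end{document}
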